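# Optimal Monotone Criteria for the Controllability Categorization of Boolean Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair of states of a Boolean control network is *primitive* if the first can be steered to the second in exactly $t$ steps for every large $t$. We determine the cost of recognizing primitive pairs from the Boolean transition matrix by monotone operations, the kind used in the classical controllability criteria. Consider networks with $N=2^n$ states and at most $k$ cyclic strongly connected components, each with index of imprimitivity at most $h$, where $k,h\le N$ exceed an absolute constant. Up to factors polynomial in $N$, the optimal number of operations is
$$\exp\Theta\big(\min\{k\ln h,\ \sqrt h,\ (N\ln N)^{1/3}\}\big).$$
The upper bound is attained by a Boolean matrix formula. The lower bound needs no complexity hypothesis. It holds for single-input networks, even if the components, their indices and the condensation digraph are known in advance. We also determine the monotone cost of deciding whether many uncoupled copies of a multi-input network can reach a given state at a common time. For that problem, scanning the time steps is optimal up to a polynomial factor and the constant in the exponent.

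## I. Introduction

Boolean networks originate in Kauffman's model of gene regulation [1], and those with external inputs are known as Boolean control networks (BCNs). The semi-tensor product [2] describes a BCN with $n$ state variables by matrices of order $N=2^n$. Its one-step transitions are recorded in a Boolean matrix $\mathcal M$, and the standard controllability tests are short formulas in this matrix. Reachability is read from the Boolean sum of the first $N$ powers of $\mathcal M$ [3]. Fixed-time controllability of the whole network is read from a single power [4]. Both tests use polynomially many AND and OR operations and no negation.

Zhu, Gao, Liu and Gui [5] refined these results by sorting the pairs of states into four categories: unreachable, transient, primitive and imprimitive. To separate the last two, they test whether certain residues exhaust $\mathbb Z/\bar\eta\mathbb Z$, where $\bar\eta$ is a least common multiple formed along the paths of the condensation digraph. This modulus can be as large as $\exp\Theta(\sqrt{N\ln N})$.

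We ask how far this test can be improved. Adding transitions never destroys the primitivity of a pair, so it is natural to look for a formula without negation, like those of [3], [4]. We allow any circuit of nondecreasing real operations on the entries of $\mathcal M$, and call it a *monotone criterion*. Theorem 1 shows that the smallest such criterion has size
$$\exp\Theta\big((N\ln N)^{1/3}\big)=2^{\Theta(n^{1/3}2^{n/3})},$$
already for one input. It also gives the optimal dependence on the number of cyclic components and on their indices. Theorem 2 treats the synchronization of identical subsystems, one of the applications proposed in [5]. With several inputs and no restriction on the number of subsystems, the optimal size is $\exp\Theta(\sqrt{N\ln N})$.

Two lines of earlier work are closely related. The first concerns nondeterministic automata over one letter, since a pair is primitive exactly when the corresponding automaton accepts a cofinite language. Stockmeyer and Meyer [6] proved that universality of these automata is coNP-complete, and we use their encoding of assignments by residues modulo primes. Czerwiński et al. [7] decide inclusion in time $\exp O((N\ln N)^{1/3})$. Our upper bound adapts their separation of small and large primes to a formula without negation. Fernau and Krebs [8] excluded time $\exp o(N^{1/3})$ for universality, assuming the Exponential Time Hypothesis. Our lower bound is restricted to monotone criteria, but it is unconditional and includes the factor $(\ln N)^{1/3}$ that separates those two results. We know of no earlier superpolynomial monotone lower bound for either of our problems.

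The second line is monotone circuit complexity. We use Razborov's approximation method [9] in Pudlák's form for real gates [10]. We apply it to a function with bounded independence, following Harnik and Raz [11] and Cavalar, Kumar and Rossman [12]. Larger bounds are known for other functions [12], [13]. The difficulty here is to match the upper bound.

Specifically, $s$ distinct primes of size about $d$ allow $s$ unknowns with $d\approx s\ln s$ values each, and we need the bound $d^{\Omega(s)}$ in this range. The estimates of [12] and the lifting theorem of [14] divide the alphabet size by about $s\ln s$, which leaves at best a constant base. We avoid this loss by spreading each symbol over two unknowns, so that the alphabet has size about $d^2$. The independence of the symbols is then enforced with only $O(s)$ two-variable constraints, using the expander construction familiar from hashing [15].

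Section II formulates the problems and lists the known results we need. Section III proves the two theorems. Section IV works through an example, and Section V concludes.

We use the following notation: $[a,b]$ is the set of integers from $a$ to $b$; $\vee$ and $\wedge$ act entrywise on matrices; products of Boolean matrices are Boolean; $A^{(t)}$ is the $t$th Boolean power, with $A^{(0)}=I_N$; $\pi(\xi)$ is the number of primes up to $\xi$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## II. Problem Formulation and Backgrounds

### A. Problem formulation

A BCN with $n$ state variables and $m$ inputs has the algebraic form
$$x(t+1)=L\ltimes u(t)\ltimes x(t),$$
where $L$ is a logical matrix [2]. Number the states $1,\dots,N$. Put $\mathcal M_{ji}=1$ if some input moves state $i$ to state $j$, and $\mathcal M_{ji}=0$ otherwise. The *state transition digraph* has an edge $i\to j$ when $\mathcal M_{ji}=1$. The update functions are arbitrary, so every digraph on $N$ nodes with out-degrees in $[1,2^m]$ arises from a BCN with $m$ inputs.

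The set of reachable time steps is
$$\rho(i,j)=\{t\ge1:(\mathcal M^{(t)})_{ji}=1\}.$$

**Definition 1 (Categories [5]).** The pair $(i,j)$ is *unreachable* if $\rho(i,j)$ is empty, *transient* if it is finite and nonempty, *primitive* if it is cofinite, and *imprimitive* otherwise. The categorization matrix $\mathcal C$ has $\mathcal C_{ji}=0,1,2,3$ in these four cases.

The controllability matrix $\mathcal F=\bigvee_{t=1}^N\mathcal M^{(t)}$ has $\mathcal F_{ji}=1$ exactly when $\rho(i,j)\neq\emptyset$ [3].

As in [5], a strongly connected component (SCC) that contains a cycle is called a *T2SCC*. Its *index* is the greatest common divisor of its cycle lengths. Any other SCC is assigned index $0$. We write $\eta(v)$ for the index of the SCC containing $v$.

Let $\mathfrak B(N,k,h)$ be the class of BCNs with $N$ states, any number of inputs, and at most $k$ T2SCCs, all of index at most $h$. The class $\mathfrak B(N,N,N)$ contains every BCN with $N$ states.

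The *skeleton* of a BCN consists of its partition into SCCs, their indices, and its condensation digraph. The skeleton determines $\mathcal F$ and the moduli $\bar\eta_{ij}$ of [5].

**Definition 2 (Monotone criterion).** A *monotone criterion* is an acyclic circuit whose leaves are input bits or real constants, and whose gates are functions $\mathbb R^2\to\mathbb R$ that are nondecreasing in each argument. Its *size* is its number of nodes. It is *Boolean* if it uses only $0,1,\wedge,\vee$. It *decides* a property on a family of BCNs if, given the entries of $\mathcal M$, its output is $1$ for members with the property and $0$ for the other members.

These are the monotone real circuits of [10]. They can form Boolean matrix products, sums and ordinary or semi-tensor products of nonnegative matrices, minima, maxima, and comparisons with fixed thresholds.

A criterion may depend on the family in any way. If the members share a skeleton, everything derived from that skeleton is therefore free. On such a family, the primitivity test of [5] amounts to the conjunction of $(\mathcal M^{(t)})_{ji}$ over $\bar\eta_{ij}$ consecutive large values of $t$, which is a Boolean criterion.

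**Problem 1.** Find the least size of a monotone criterion that decides on $\mathfrak B(N,k,h)$ whether a given pair is primitive.

### B. Backgrounds

*1) Boolean matrices.* Let $E$ be the set of indices of the T2SCCs, and let $\Lambda=\operatorname{lcm}E$. An index is at most the order of its component, so
$$\sum_{\mu\in E}\mu\le N.\tag{1}$$

**Lemma 1 ([16], [17]).** For every $t\ge N^2$ we have $\mathcal M^{(t+\Lambda)}=\mathcal M^{(t)}$. For such $t$, we have $(\mathcal M^{(t)})_{vv}=1$ if and only if $\eta(v)\ge1$ and $\eta(v)\mid t$.

*2) Primes.* By the prime number theorem, $\pi(\xi)=O(\xi/\ln\xi)$, and $[d+1,2d]$ contains at least $d/(2\ln d)$ primes when $d$ is large. By Landau's theorem [18], (1) implies $\ln\Lambda=O(\sqrt{N\ln N})$.

*3) Spread families.* The next result comes from the work of Alweiss, Lovett, Wu and Zhang [19] and Rao [20]. We use the form in [21, Theorem 3].

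**Lemma 2.** There is a constant $B\ge1$ with the following property. Let $t\ge1$, $0<\theta,\varepsilon\le1/2$ and $\kappa\ge B\theta^{-1}\ln(t/\varepsilon)$. Consider a family of at least $\kappa^t$ sets of size $t$, in which every nonempty set $T$ is contained in at most $\kappa^{t-|T|}$ members. A random set that includes each point independently with probability $\theta$ contains a member with probability at least $1-\varepsilon$.

The cited statement has $t\ge2$. The case $t=1$ follows from $(1-\theta)^\kappa\le e^{-\theta\kappa}$.

## III. Main Results

### A. Main theorem

Put
$$\Phi=\min\{k\ln h,\ \sqrt h,\ (N\ln N)^{1/3}\}.$$
For $\mu\in[1,h]$ and $a\in\mathbb Z$, define
$$D_\mu=I_N\wedge\mathcal M^{(N^2\mu)}\wedge\mathcal M^{(N^2\mu+\mu)},\qquad
Z_{\mu,a}=\bigvee_{\substack{0\le t_1,t_2<N\mu\\ t_1+t_2\equiv a\ (\mathrm{mod}\ \mu)}}\mathcal M^{(t_2)}D_\mu\mathcal M^{(t_1)}.$$
Let $\mathcal R$ be the Boolean sum of all the matrices $Z_{\mu,a}$. For an integer $Q\ge1$, let
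$$\mathcal P_Q=\bigwedge_{a=0}^{Q-1}\ \bigvee_{p=1}^{h}\ \bigwedge_{b=0}^{p-1}\ \bigvee_{\mu\le h,\ \mu\mid Qp}Z_{\mu,a+bQ}.\tag{2}$$

**Theorem 1.** There are absolute constants $c,C>0$ and $k_0$ such that the following hold whenever $N=2^n$ and $k_0\le k,h\le N$.

1. Let $\mathcal P=\bigvee_{1\le Q\le e^{C\Phi}}\mathcal P_Q$. For every BCN in $\mathfrak B(N,k,h)$, the pair $(i,j)$ is primitive if and only if $\mathcal P_{ji}=1$. Moreover, in ordinary arithmetic,
$$\mathcal C=\mathcal F+2\mathcal R-\mathcal P.$$
The matrices $\mathcal F$ and $\mathcal R$ are computed by Boolean criteria of size $N^{O(1)}$, and $\mathcal P$ by one of size $N^{O(1)}e^{O(\Phi)}$.

2. There are a pair $(i,j)$ and a family of single-input BCNs in $\mathfrak B(N,k,h)$, with a common skeleton and at most $k$ SCCs in total, such that every monotone criterion deciding on this family whether $(i,j)$ is primitive has size at least $e^{c\Phi}$.

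We prove the first item here and the second in the next subsection. We begin with the meaning of $Z_{\mu,a}$.

**Lemma 3.** For a BCN in $\mathfrak B(N,k,h)$, the following hold.

1. If $(Z_{\mu,a})_{ji}=1$, then $\rho(i,j)$ contains every large $t\equiv a\pmod\mu$.
2. If $t\in\rho(i,j)$ and $t\ge N$, then $(Z_{\mu,t})_{ji}=1$ for some $\mu\in E$.

*Proof.* By Lemma 1, $(D_\mu)_{vv}=1$ exactly when $\eta(v)$ is a positive divisor of $\mu$.

If $(Z_{\mu,a})_{ji}=1$, some walk from $i$ to $j$ has length congruent to $a$ and visits such a node $v$. We may insert at $v$ a closed walk whose length is any multiple of $\mu$ that is at least $N^2$. This proves the first assertion.

A walk of length $t\ge N$ repeats a node $v$, so $\mu=\eta(v)$ belongs to $E$. Split the walk at $v$. A part of length at least $N\mu$ visits some node at two times that are congruent modulo $\mu$, and we delete the segment between these visits. Repeating this makes both parts shorter than $N\mu$ and preserves their lengths modulo $\mu$. Hence $(Z_{\mu,t})_{ji}=1$. ∎

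Call $Q$ *separating* if $\mu/\gcd(\mu,Q)$ is $1$ or a prime for every $\mu\in E$.

**Lemma 4.** For a BCN in $\mathfrak B(N,k,h)$, if $(\mathcal P_Q)_{ji}=1$, then $(i,j)$ is primitive. The converse holds when $Q$ is separating.

*Proof.* Suppose that $(\mathcal P_Q)_{ji}=1$. For each $a\in[0,Q-1]$, formula (2) supplies some $p$. By Lemma 3, each class $a+bQ\pmod{Qp}$ with $b\in[0,p-1]$ has all its large elements in $\rho(i,j)$. These finitely many classes cover $\mathbb Z$, so the pair is primitive.

Now let $Q$ be separating and $(\mathcal P_Q)_{ji}=0$. Then there is an $a$ such that, for every $p\in[1,h]$, some $b_p$ satisfies
$$(Z_{\mu,a+b_pQ})_{ji}=0\quad\text{for all }\mu\le h\text{ dividing }Qp.$$
By the Chinese remainder theorem, choose $b$ with $b\equiv b_p\pmod p$ for every prime $p\le h$. This congruence also holds for $p=1$.

Given $\mu\in E$, take $p=\mu/\gcd(\mu,Q)$. Then $\mu\mid Qp$ and $a+bQ\equiv a+b_pQ\pmod\mu$, so $(Z_{\mu,a+bQ})_{ji}=0$. By Lemma 3, no $t\ge N$ with $t\equiv a+bQ\pmod\Lambda$ belongs to $\rho(i,j)$. Thus the pair is not primitive. ∎

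*Proof of Theorem 1, part I.* We first find a separating $Q$ with $\ln Q=O(\Phi)$. The choice $Q=\Lambda$ is separating and has $\ln Q\le k\ln h$.

For the other two terms of $\Phi$, take a real number $\xi\ge2$ and put
$$Q=\prod_{p\le\xi,\ p\text{ prime}}p^{\lfloor\log_ph\rfloor}\cdot\prod_{\mu\in E,\ \mu>\xi^2}\mu.$$
An index $\mu>\xi^2$ divides $Q$. For an index $\mu\le\xi^2$, the number $\mu/\gcd(\mu,Q)$ has no prime factor at most $\xi$, so it is $1$ or a prime. Hence $Q$ is separating.

If $\xi=\sqrt h$, the second product is empty and $\ln Q\le\pi(\sqrt h)\ln h=O(\sqrt h)$. If $\xi=(N\ln N)^{1/3}$, then (1) gives
$$\ln Q\le\big(\pi(\xi)+N/\xi^2\big)\ln N=O(\xi).$$

For a suitable $C$, Lemma 4 now shows that $\mathcal P$ marks exactly the primitive pairs. By Lemma 3, $\mathcal R$ marks exactly the pairs with $\rho(i,j)$ infinite. The formula for $\mathcal C$ follows by checking the four categories.

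The matrix $Z_{\mu,a}$ depends only on $\mu$ and $a\bmod\mu$. There are thus at most $h^2$ such matrices, and each costs $N^{O(1)}$ operations. Each $\mathcal P_Q$ costs a further $O(Qh^3N^2)$ operations. This proves the size bounds. ∎

### B. Analysis and proof of the lower bound

We first construct a hard system of constraints, and then place it inside a BCN.

An *$(s,d)$-system* has at most $s$ unknowns with values in $[0,d-1]$, and at most $s$ constraints. Each constraint involves two distinct unknowns. Each pair of values in a constraint is marked as allowed, marked as prohibited, or marked by an element of a finite set $U$.

Given $Y\subseteq U$, a pair marked by $\omega\in U$ is allowed when $\omega\in Y$ and prohibited otherwise. Put $f(Y)=1$ if some assignment gives every constraint an allowed pair, and $f(Y)=0$ otherwise. Let $y_\omega$ be the indicator of $\omega\in Y$.

**Proposition 1.** There are constants $c_1>0$ and $s_0$ such that, for all integers $d\ge s\ge s_0$, some $(s,d)$-system has the following property. Every monotone criterion that computes $f(Y)$ from the bits $y_\omega$ has size at least $d^{c_1s}$.

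The construction uses a standard expansion estimate.

**Lemma 5.** Let $r\ge400$ and $\ell=\lfloor r/400\rfloor$. There are four-element sets $V_1,\dots,V_{16r}\subseteq[1,4r]$ such that, for every nonempty $T\subseteq[1,16r]$ with $|T|\le2\ell$, some point lies in exactly one of the sets $V_\alpha$ with $\alpha\in T$.

*Proof.* Divide $[1,4r]$ into four blocks of size $r$. Let each $V_\alpha$ choose one point from each block, uniformly and independently.

A set $T$ of size one cannot fail. If a set $T$ of size $t\ge2$ fails, its $t$ choices in each block occupy at most $\tau=\lfloor t/2\rfloor$ points. For one block, this has probability at most
$$\binom r\tau(\tau/r)^t\le e^\tau(\tau/r)^{t-\tau}\le\Big(\frac{et}{2r}\Big)^{t/2}.$$
Since $2\ell\le r/200$, the probability that some $T$ fails is at most
$$\sum_{t=2}^{2\ell}\Big(\frac{16er}{t}\Big)^t\Big(\frac{et}{2r}\Big)^{2t}
=\sum_{t=2}^{2\ell}\Big(\frac{4e^3t}{r}\Big)^t\le\sum_{t\ge2}2^{-t}<1.\qquad∎$$

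*Proof of Proposition 1.* Put
$$r=\lfloor s/656\rfloor,\qquad\ell=\lfloor r/400\rfloor,\qquad w=\lfloor d^{1/4}\rfloor.$$
Then $\ell\le r\le d/16\le w^4\le d$. We take $s_0$ large enough that $\ell\ge1$ and that $w$ exceeds the absolute constants needed below.

*Step 1: the system.* Let $\Gamma=(\mathbb Z/w\mathbb Z)^8$ and $U=[1,16r]\times\Gamma$. For $z=(z_1,\dots,z_{4r})\in\Gamma^{4r}$, define
$$\gamma_\alpha(z)=\sum_{v\in V_\alpha}z_v,\qquad W(z)=\{(\alpha,\gamma_\alpha(z)):\alpha\in[1,16r]\}.$$
We build a system for which
$$f(Y)=1\iff W(z)\subseteq Y\text{ for some }z.\tag{3}$$

Take one unknown for each of the $32r$ coordinates of $z$. For each $\alpha$, add the following.

- Two unknowns in $(\mathbb Z/w\mathbb Z)^4$, intended to hold the two halves of $\gamma_\alpha(z)$.
- For each of the eight coordinates of $\Gamma$, one auxiliary unknown in $(\mathbb Z/w\mathbb Z)^4$ and five constraints. Four constraints say that its entries equal that coordinate of the four vectors $z_v$ with $v\in V_\alpha$. The fifth says that the sum of its entries equals the corresponding entry of the appropriate half.
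- One constraint on the two halves, in which the pair of values forming $\gamma\in\Gamma$ is marked by $(\alpha,\gamma)$.

There are $192r$ unknowns and $41\cdot16r=656r$ constraints, and each constraint involves two unknowns. Each range has at most $w^4\le d$ elements. We identify it with a subset of $[0,d-1]$ and prohibit every pair that uses another value. This is an $(s,d)$-system satisfying (3).

*Step 2: two distributions.* Let $Y^+=W(z)$ with $z$ uniform, so that $f(Y^+)=1$.

Any $2\ell$ or fewer of the symbols $\gamma_\alpha(z)$ are independent and uniform. Indeed, by Lemma 5, one of them contains a summand $z_v$ absent from the others. That symbol is uniform conditionally on the others, and we can induct. Consequently,
$$\Pr[A\subseteq Y^+]\le w^{-8|A|}\qquad\text{for }A\subseteq U,\ |A|\le2\ell.\tag{4}$$

Let $Y^-$ include each element of $U$ independently with probability $\theta=1/(2w^2)$. A union bound over $z$ gives
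$$\Pr[f(Y^-)=1]\le w^{32r}\theta^{16r}=2^{-16r}.\tag{5}$$

Set $\kappa=w^7$ and $\varepsilon=w^{-16\ell}$. For $1\le t\le2\ell$ and large $w$,
$$B\theta^{-1}\ln(t/\varepsilon)\le34Bw^2\ell\ln w\le34Bw^6\ln w\le\kappa.\tag{6}$$

*Step 3: approximating one gate.* A *table* is a family $\mathcal A$ of subsets of $U$, containing $\emptyset$, with a real weight $\lambda(A)$ for each member. Its value at $Y$ is
$$\max\{\lambda(A):A\in\mathcal A,\ A\subseteq Y\}.$$
A table is *small* if its members have size at most $\ell$ and, for each $t$, at most $\kappa^t$ of them have size $t$. A small table has at most $2\kappa^\ell$ members. Constants and the bits $y_\omega$ are represented exactly by small tables.

Consider a gate $\varphi$ whose arguments have been assigned small tables $(\mathcal A_1,\lambda_1)$ and $(\mathcal A_2,\lambda_2)$. Form all unions $A_1\cup A_2$ with $A_1\in\mathcal A_1$ and $A_2\in\mathcal A_2$. Give each union the largest value of $\varphi(\lambda_1(A_1),\lambda_2(A_2))$ over its representations. Since $\varphi$ is nondecreasing, the value of this table equals $\varphi$ applied to the values of the two given tables. Its members have size at most $2\ell$, and the sum of their sizes is at most $8\ell\kappa^{2\ell}$.

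Suppose that the current table has more than $\kappa^t$ members of some size $t$. Write $\mathcal A_K$ for the family of members of size $t$ that contain $K$. Choose an inclusion-maximal set $K$ with
$$|\mathcal A_K|>\kappa^{t-|K|}.$$
Such a set exists because $\emptyset$ qualifies, and necessarily $|K|<t$. By maximality and (6), Lemma 2 applies to $\{A\setminus K:A\in\mathcal A_K\}$. Thus
$$\Pr[K\subseteq Y^-\text{ and no member of }\mathcal A_K\text{ is contained in }Y^-]\le\varepsilon.\tag{7}$$

Delete a member $A\in\mathcal A_K$ of least weight, and insert $K$ with weight $\lambda(A)$. If $K$ is already present, keep the larger of its two weights. Since $K\subset A$, the value of the table does not decrease anywhere. Since every member of $\mathcal A_K$ had weight at least $\lambda(A)$, the value at $Y^-$ can increase only on the event in (7).

Each such step lowers the sum of the sizes of the members. After at most $8\ell\kappa^{2\ell}$ steps, there are therefore at most $\kappa^t$ members of each size $t$. Now discard all members of size greater than $\ell$, and assign the resulting small table to the gate.

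Compare its value with $\varphi$ applied to the values of the two argument tables.

- At $Y^-$, it is larger with probability at most $8\ell\kappa^{2\ell}\varepsilon=8\ell w^{-2\ell}\le w^{-\ell}$.
- At $Y^+$, it is smaller only if $Y^+$ contains a discarded member. By (4), this has probability at most $\sum_{t>\ell}\kappa^tw^{-8t}\le w^{-\ell}$.

*Step 4: the output.* Suppose that a criterion of size at most $w^\ell/2$ computes $f$. Assign tables to its nodes in topological order. Since all gates are nondecreasing, induction and a union bound give two facts about the output table:

- with probability at least $1/2$, its value at $Y^-$ is at most $f(Y^-)$;
- with probability at least $1/2$, its value at $Y^+$ is at least $1$.

By the first fact and (5), the value is at most $0$ somewhere, so $\lambda(\emptyset)\le0$. By the second fact, $Y^+$ then contains a nonempty member of the output table with probability at least $1/2$. However, (4) bounds this probability by
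$$\sum_{t\ge1}\kappa^tw^{-8t}=\frac1{w-1}<\frac12.$$
This is a contradiction. The size therefore exceeds $w^\ell/2$, which is at least $d^{c_1s}$ for a suitable absolute constant $c_1>0$. ∎

The next lemma selects the parameters. The case $\beta=2$ is used for Theorem 1 and the case $\beta=1$ for Theorem 2.

**Lemma 6.** Let $\beta\in\{1,2\}$ and $k_0\le k,h\le N$, where $k_0$ is a sufficiently large constant. Put
$$\xi=\min\{h^{1/\beta},(N\ln N)^{1/(\beta+1)}\},\qquad d=\lfloor\xi/4\rfloor,\qquad s=\Big\lfloor\min\Big\{\frac k4,\frac d{2\ln d}\Big\}\Big\rfloor.$$
Then $d\ge s\ge s_0$, the set $[d+1,2d]$ contains at least $s$ primes, and
$$2s+2\le k,\qquad(2d)^\beta\le h,\qquad6sd^\beta<N,\qquad s\ln d\ge\tfrac1{32}\min\{k\ln h,\xi\}.$$

*Proof.* Since $h\le N$, we have $\xi\ge h^{1/3}$. For large $k_0$, both $d$ and $s$ are therefore large, with $d\ge\xi/8$ and $\ln d\ge(\ln h)/4$. Also, $s$ is at least half of the minimum that defines it. These facts and the prime number theorem give every claim except $6sd^\beta<N$.

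For that claim, put $\zeta=(N\ln N)^{1/(\beta+1)}/4$. Then $d\le\zeta$ and $\ln\zeta\ge(\ln N)/4$. The function $y^{\beta+1}/\ln y$ increases for $y\ge2$, so
$$6sd^\beta\le\frac{3d^{\beta+1}}{\ln d}\le\frac{3\zeta^{\beta+1}}{\ln\zeta}\le\frac{12N}{4^{\beta+1}}<N.\qquad∎$$

*Proof of Theorem 1, part II.* Take $s,d$ from Lemma 6 with $\beta=2$, and take the system of Proposition 1. Number its constraints $1,\dots,s'$, where $s'\le s$. Assign distinct primes $p_v\in[d+1,2d]$ to its unknowns.

Say that an integer $t$ *passes* a constraint on $u,v$ if $(t\bmod p_u,\ t\bmod p_v)$ lies in $[0,d-1]^2$ and is allowed. By the Chinese remainder theorem, $f(Y)=1$ if and only if some integer passes all constraints. In that case, arbitrarily large integers do so.

For each $Y\subseteq U$, build a digraph as follows.

1. Take a path $o_1\to\cdots\to o_{s'}$, and put $i=o_1$.
2. For each constraint $\alpha$, with unknowns $u,v$, take a cycle of length $\mu_\alpha=p_up_v$. Its nodes are $(\alpha,a)$ for $a\in\mathbb Z/\mu_\alpha\mathbb Z$, and its edges are $(\alpha,a)\to(\alpha,a+1)$. Add the entry edge $o_\alpha\to(\alpha,\alpha\bmod\mu_\alpha)$.
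3. Take a node $j$. Add an exit edge $(\alpha,a)\to j$ whenever $a$ does not pass $\alpha$.
4. Arrange the remaining nodes in one cycle, with a self-loop at one of them. Add an edge from $j$ to this cycle.

The first three items use at most $s+4sd^2+1\le6sd^2<N$ nodes, so the construction fits. Every out-degree is $1$ or $2$, so the digraph belongs to a single-input BCN. There are $2s'+2\le k$ SCCs, and every index is at most $4d^2\le h$.

Only the exit edges depend on $Y$. Every constraint cycle has an exit at $a=d$, because $d$ passes no constraint. Hence the skeleton is independent of $Y$.

A walk from $i$ can be on cycle $\alpha$ at any time $t\ge\alpha$, and it is then at $(\alpha,t\bmod\mu_\alpha)$. Therefore, for $t\ge s'$,
$$t+1\in\rho(i,j)\iff t\text{ fails to pass some constraint}.$$
It follows that $(i,j)$ is primitive exactly when $f(Y)=0$.

Each entry of $\mathcal M$ is a constant or has the form $1-y_\omega$. Given a monotone criterion for primitivity on this family, replace the value $g$ of every node by $1-g$. The leaves become constants or bits $y_\omega$. A gate $\varphi$ becomes
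$$(a,b)\mapsto1-\varphi(1-a,1-b),$$
which is again nondecreasing. The result is a monotone criterion of the same size that computes $f$. By Proposition 1 and Lemma 6, this size is at least $d^{c_1s}\ge e^{c_1\Phi/32}$. ∎

**Remark 1.** For $k,h\ge k_0$, a monotone criterion of size polynomial in $N$ exists along a sequence of classes exactly when $\min\{k\ln h,\sqrt h\}=O(n)$. A small condensation digraph is not enough. For BCNs with at most $k$ SCCs in total, where $k_0\le k\le N^{1/4}$, the optimal size is $N^{\Theta(k)}$.

**Remark 2.** The lower bound does not cover algorithms that use negation. Nor does it cover criteria that read $L$, since the complement of an entry of $L$ is the OR of the other entries in its column. Non-primitivity is in NP: by Lemma 1, one can guess an unreachable time $t\in[N^2,N^2+\Lambda]$ and verify it by repeated squaring. A superpolynomial lower bound for unrestricted circuits would therefore imply $\mathrm P\ne\mathrm{NP}$.

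### C. Connection to the synchronization of identical subsystems

Consider uncoupled copies of one BCN, each with its own control sequence, started at the states of a nonempty set $X$. We say that $X$ is *synchronizable at $j$* if
$$\bigcap_{i\in X}\rho(i,j)\ne\emptyset.$$
This is the application described in [5, Section I]. Put
$$\Psi=\min\{k\ln h,\ h,\ \sqrt{N\ln N}\}.$$

**Theorem 2.** There are absolute constants $c>0$ and $k_0$ such that the following hold whenever $N=2^n$ and $k_0\le k,h\le N$.

1. For all $X$ and $j$, a Boolean criterion of size $N^{O(1)}e^{O(\Psi)}$ decides on $\mathfrak B(N,k,h)$ whether $X$ is synchronizable at $j$.
2. There are $X$, $j$ and a family of BCNs in $\mathfrak B(N,k,h)$, with at most $n$ inputs and a common skeleton, on which every monotone criterion for this property has size at least $e^{c\Psi}$.

*Proof.* Let $\Lambda^*$ be the largest value of $\Lambda$ in the class. We have $\Lambda^*\le h^k$ and $\Lambda^*\le\operatorname{lcm}(1,\dots,h)\le h^{\pi(h)}$. Together with Landau's bound, these give $\ln\Lambda^*=O(\Psi)$. By Lemma 1, the criterion
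$$\bigvee_{t=1}^{N^2+\Lambda^*}\ \bigwedge_{i\in X}(\mathcal M^{(t)})_{ji}$$
is correct. This proves the first item.

For the second, take $s,d$ from Lemma 6 with $\beta=1$, the system of Proposition 1, and distinct primes $p_v\in[d+1,2d]$.

For each unknown $v$, take a cycle with nodes $(v,a)$, $a\in\mathbb Z/p_v\mathbb Z$, and edges $(v,a)\to(v,a+1)$. Add an edge from $(v,0)$ to a node $j$. The set $X$ will consist of new nodes with no incoming edges. We say that such a node *tests* $v=a$ if it has an edge to $(v,-a)$. For $t\ge0$, a walk using that edge can reach $j$ at time $t+2$ exactly when $t\equiv a\pmod{p_v}$.

The nodes of $X$ are of two kinds.

- For each unknown $v$, one node tests $v=a$ for all $a\in[0,d-1]$.
- For each constraint on $u,v$ and each $a\in[0,d-1]$, one node tests $u=a'$ for all $a'\in[0,d-1]\setminus\{a\}$. It also tests $v=d$, and it tests $v=b$ for every allowed pair $(a,b)$.

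So far we have used at most $2sd+1+s+sd\le6sd<N$ nodes. As before, put the remaining nodes on a cycle with a self-loop, entered from $j$.

All out-degrees lie in $[1,N]$, so $n$ inputs suffice. There are at most $s+1\le k$ T2SCCs, each of index at most $2d\le h$. A node of the second kind always has edges to both of its cycles, so the skeleton is independent of $Y$.

No node of $X$ reaches $j$ at time $1$. All nodes of the first kind reach $j$ at time $t+2$ exactly when every residue $t\bmod p_v$ lies in $[0,d-1]$. Assume this holds. The node for a constraint on $u,v$ and a value $a$ then reaches $j$ at that time exactly when either $t\bmod p_u\ne a$ or the pair $(a,\ t\bmod p_v)$ is allowed. Thus all nodes of $X$ do so exactly when the residues of $t$ solve the system.

By the Chinese remainder theorem, $X$ is synchronizable at $j$ if and only if $f(Y)=1$. Each entry of $\mathcal M$ is a constant or a bit $y_\omega$. Proposition 1 and Lemma 6 now give the lower bound $d^{c_1s}\ge e^{c_1\Psi/32}$. ∎

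**Remark 3.** The worst-case logarithm of the modulus $\bar\eta_{ij}$ of [5] is also $\Theta(\Psi)$. It is at most $\ln\Lambda^*$, and $s$ parallel cycles of distinct prime lengths in $[d+1,2d]$ give $\bar\eta_{ij}\ge d^s$. Among monotone criteria, inspecting a full period is therefore essentially optimal for synchronization. For categorization, the exponent can be reduced from $\Psi$ to $\Phi$, and no further except by a constant factor.

## IV. Example

We illustrate the construction of Section III-B and formula (2) on a small system. Take three unknowns $v_1,v_2,v_3\in\{0,1\}$ with the constraints
$$v_1=v_2,\qquad v_1=v_3,\qquad v_2\ne v_3.$$
Assign them the primes $3,5,7$. The three constraint cycles are as follows.

| Constraint | Cycle length | Residues without an exit |
|---|---|---|
| $v_1=v_2$ | $15$ | $0,\ 1$ |
| $v_1=v_3$ | $21$ | $0,\ 1$ |
| $v_2\ne v_3$ | $35$ | $15,\ 21$ |

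The cycles, the entry path and $j$ use $75$ nodes. Placing $53$ further nodes on the final cycle gives a single-input BCN with $n=7$. The modulus of [5] is $\bar\eta_{ij}=105$, whereas $Q=15$ is already separating.

To evaluate $(\mathcal P_{15})_{ji}$, write the arrival time as $t+1$.

- If $t\not\equiv0,1\pmod{15}$, the first cycle has an exit, and $p=1$ succeeds in (2).
- If $t\equiv0\pmod{15}$, the second cycle has an exit unless $t\equiv0\pmod7$, and the third has one unless $t\equiv1\pmod7$. Hence $p=7$ succeeds.
- If $t\equiv1\pmod{15}$, these two exceptions are exchanged, and $p=7$ succeeds again.

Thus $\mathcal C_{ji}=2$.

Now delete the exit at residue $0$ of the third cycle, which allows the pair $(v_2,v_3)=(0,0)$. The skeleton is unchanged. However, the time steps congruent to $1$ modulo $105$ become unreachable, and $\mathcal C_{ji}=3$.

## V. Conclusions

We have determined the cost of categorizing state pairs by monotone operations on the transition matrix, up to polynomial factors and the constant in the exponent. The unreachable and transient categories can be read from polynomial-size Boolean formulas in the powers of $\mathcal M$. Separating primitive from imprimitive pairs costs $\exp\Theta((N\ln N)^{1/3})$ in the worst case, even with one input and a known skeleton. Deciding whether many copies of a multi-input BCN can be synchronized costs $\exp\Theta(\sqrt{N\ln N})$. We have not determined whether the latter bound holds with a single input, nor the best constants in the exponents.
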